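# Simplicial similarity between deep points: a sharp lower bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

The simplicial similarity of two points is the probability that one random simplex contains both. Before it is used for clustering, it is divided by the geometric mean of the two simplicial depths. We ask how small this scaled similarity can be when both points are deep. For an absolutely continuous distribution in $\mathbb{R}^d$, write the depth of $x$ as $(1-\eta(x))2^{-d}$. We prove that the scaled similarity of two points of positive depth is at least
$$1-\sqrt{d(d+1)/2}\,\left(\sqrt{\eta(x)}+\sqrt{\eta(y)}\right),$$
and that the constant is optimal in every dimension. Next, a limit theorem for the normal distribution shows that, for each fixed $s\in(0,1)$, the least deficit $\eta$ compatible with a scaled similarity of at most $s$ has order $d^{-2}$. Finally, we study when the similarity can be exactly zero. In the plane the depth threshold is $3/16$; in higher dimensions we only obtain bounds.

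**Keywords:** Simplicial depth; Simplicial similarity; Random simplices; Upper Bound Theorem.

## 1 INTRODUCTION

Depth functions measure the centrality of a point with respect to a multivariate distribution $F$. The simplicial depth $SD(x;F)$ of Liu (1990) is the probability that $x$ belongs to the simplex spanned by $d+1$ independent observations. In López and Romo (2010) the simplex is required to contain two points, which gives the simplicial similarity $SS(x,y;F)$. This quantity cannot exceed the depth of either point. Those authors therefore scale it by the geometric mean of the depths, so that all pairs are compared on the interval $[0,1]$, and use minus its logarithm for hierarchical clustering.

This raises the opposite question: do the depths also bound the similarity from below? In other words, how dissimilar can two deep points be? The question is not trivial, because in high dimension even the deepest point belongs to an exponentially small proportion of the simplices, and there is ample room for two such families of simplices to be disjoint.

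The closest results concern a single point. For absolutely continuous $F$, it is shown in Wendel (1962) that a center of symmetry has depth $2^{-d}$. In Wagner and Welzl (2001) it is proven that no point has a greater depth, as part of a continuous analogue of the Upper Bound Theorem for polytopes. The continuity assumption is relaxed in Hayakawa, Lyons and Oberhauser (2023), and the normal case is computed in Kabluchko and Zaporozhets (2020). The family of simplices containing one deep point is studied in Fabila-Monroy and Huemer (2017). We are not aware of any earlier positive lower bound for the probability that two points belong to the same simplex in terms of their depths.

Let $F$ be absolutely continuous, and let $\eta(x)=1-2^dSD(x;F)$ be the relative deficit in the inequality of Wagner and Welzl. Our main result is that, for points of positive depth,
$$\frac{SS(x,y;F)}{\sqrt{SD(x;F)\,SD(y;F)}}\;\ge\;1-\kappa_d\left(\sqrt{\eta(x)}+\sqrt{\eta(y)}\right),\qquad \kappa_d=\sqrt{\frac{d(d+1)}{2}},$$
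and that $\kappa_d$ cannot be decreased in any dimension. No symmetry, unimodality or moment condition is needed. The result is a stability version of their inequality: two points which almost attain it must belong to almost the same simplices. We also show that $d^{-2}$ is the correct scale for the deficits. Even for the normal distribution, deficits equal to a large multiple of $d^{-2}$ allow a scaled similarity close to zero when $d$ is large.

Section 2 recalls the tools behind the one-point bound. Section 3 contains the definitions and two examples. In Section 4 we prove the inequality, its optimality and the high-dimensional limit. Section 5 deals with the finiteness of the logarithmic dissimilarity, and Section 6 gives the conclusions.

## 2 Simplicial depth

Unless otherwise stated, $F$ is absolutely continuous in $\mathbb{R}^d$, the vectors $X_1,X_2,\ldots$ are independent with distribution $F$, and $S=S[X_1,\ldots,X_{d+1}]$ is the convex hull of the first $d+1$. We omit $F$ from the notation, so that $SD(x)=Pr(x\in S)$.

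Depth can be computed from the facets that cross a line $\ell$. Take affine coordinates $(t,z)\in\mathbb{R}\times\mathbb{R}^{d-1}$ in which $\ell=\{z=0\}$, and write $X_i=(T_i,Y_i)$. The words "above" and "below" refer to the coordinate $t$.

Let $C$ be the event that the facet $S[X_1,\ldots,X_d]$ crosses $\ell$. On $C$ there are, almost surely, unique weights $\lambda_i>0$ with $\sum\lambda_i=1$ and $\sum\lambda_iY_i=0$. The crossing takes place at the *height* $\tau=\sum\lambda_iT_i$, and the hyperplane of the facet has the form $t=\tau+\langle\beta,z\rangle$. Let
$$U=F\{(t,z):t<\tau+\langle\beta,z\rangle\}$$
be the mass below it. For $d=1$, $C$ is the sure event and $\tau=X_1$.

The two lemmas of this section are known; see Wagner and Welzl (2001). Their discrete forms are in Clarkson (1993) and Welzl (2001), and the counting argument goes back to McMullen (1970). Proofs are included to fix the normalization.

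**Lemma 1** *As measures on $[0,1]$,*
$$Pr(C,\;U\in \mathrm{d}u)\le d\,\min(u,1-u)^{d-1}\,\mathrm{d}u .$$
*In particular, $Pr(C)\le 2^{1-d}$.*

**Proof.** Consider $n>d$ points $(t_i,z_i)$ such that no $d+1$ of them lie on a hyperplane and any $d$ of $0,z_1,\ldots,z_n$ are affinely independent. Let $h_j$ be the number of $d$-subsets that cross $\ell$ and have exactly $j$ points below their hyperplane.

A $(d+k)$-subset whose convex hull meets $\ell$ contains exactly one crossing $d$-subset with the other $k$ points above it. Hence, for $0\le k\le n-d$, the number of such subsets is $\sum_jh_j\binom{n-d-j}{k}$. These numbers determine the $h_j$ and depend only on the $z_i$. Thus the $h_j$ do not change if one point is raised above all the hyperplanes spanned by the others. It follows that deleting a point cannot increase $h_j$. Adding over the $n$ possible deletions,
$$(n-d-j)h_j+(j+1)h_{j+1}\le nh_j .$$
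Since $h_0\le1$, we get $h_j\le\binom{j+d-1}{j}$.

Apply this to a random sample, and put $B_j(u)=\binom{n-d}{j}u^j(1-u)^{n-d-j}$. Taking expectations,
$$\binom nd E[B_j(U)I(C)]\le\binom{j+d-1}{j}=\binom nd\int_0^1B_j(u)\,d\,u^{d-1}\,\mathrm{d}u .$$
Multiply by $\varphi(j/(n-d))$, where $\varphi\ge0$ is continuous, and add over $j$. Bernstein polynomials converge uniformly, so $E[\varphi(U)I(C)]\le\int_0^1\varphi(u)\,d\,u^{d-1}\mathrm{d}u$. Reversing the direction of $\ell$ gives the same bound for $1-U$. ■

**Lemma 2** *For every $a\in\mathbb{R}$,*
$$SD((a,0))=(d+1)E[(1-2U)\,I(C,\tau<a)]=(d+1)E[(2U-1)\,I(C,\tau>a)].$$

**Proof.** Almost surely, $\ell$ either misses $S$ or crosses exactly two of its facets. Going upwards, it enters through a facet whose opposite vertex is above it, and leaves through one whose opposite vertex is below it. The indicator of $(a,0)\in S$ is the number of entries minus the number of exits at heights smaller than $a$. A given crossing facet is an entry with conditional probability $1-U$ and an exit with conditional probability $U$. This proves the first formula, and the second is symmetric. ■

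## 3 Scaled simplicial similarity

**Definition 3 (López and Romo (2010))** *The simplicial similarity is $SS(x,y)=Pr(x,y\in S)$. For points of positive depth, the scaled similarity and the dissimilarity are*
$$SS^{esc}(x,y)=\frac{SS(x,y)}{\sqrt{SD(x)SD(y)}},\qquad \delta(x,y)=-\log SS^{esc}(x,y).$$

**Definition 4** *The deficit of $x$ is $\eta(x)=1-2^dSD(x)\in[0,1]$. For $0\le s<1$, the critical deficit is*
$$\Delta_d(s)=\inf\max\{\eta(x),\eta(y)\},$$
*where the infimum is taken over all absolutely continuous $F$ in $\mathbb{R}^d$ and all points $x,y$ of positive depth with $SS^{esc}(x,y)\le s$.*

Thus two points with deficits below $\Delta_d(s)$ have a scaled similarity greater than $s$, whatever the absolutely continuous distribution.

### 3.1 Two examples

**Example 1.** In the real line, $SS(x,y)=2F(x)(1-F(y))$ for $x\le y$. If $F(x)=\frac12-b$ and $F(y)=\frac12+b$, then
$$\eta(x)=\eta(y)=4b^2,\qquad SS^{esc}(x,y)=\frac{1-2b}{1+2b}.$$

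**Example 2.** In the plane, let $F$ be uniform on four small equal discs centered at $(\pm1,0)$ and $(0,\pm1)$, and let $x=-y=(\frac14,\frac14)$. A triangle with two vertices in the same disc contains neither point. Of the four triples of different discs, two give triangles containing only $x$, and the other two give triangles containing only $y$. Hence
$$SD(x)=SD(y)=\frac{2\cdot 3!}{4^3}=\frac3{16},\qquad SS(x,y)=0 .$$
Both points have three quarters of the largest possible depth, but their dissimilarity is infinite.

## 4 PROPERTIES

### 4.1 The lower bound

Let $x\ne y$, and choose the coordinates of Section 2 so that $x=(a,0)$ and $y=(b,0)$ with $a<b$. Define
$$M=C\cap\{a<\tau<b\},\qquad p=2^{d-1}Pr(M),\qquad \bar\eta=\frac{\eta(x)+\eta(y)}2 .$$
The event $M$ says that a random facet crosses the segment between the two points. We first bound the similarity in terms of $p$, and then bound $p$ in terms of the deficits.

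**Lemma 5** $\;2^dSS(x,y)\ge1-\bar\eta-(d+1)\,p(1-p)$.

**Proof.** Let $N\in\{0,1,2\}$ be the number of facets of $S$ that cross the segment. Almost surely, $S$ contains exactly one of $x,y$ if and only if $N=1$. Also, $I(N=1)=N-N(N-1)$. Two facets share $d-1$ vertices, so with $m=Pr(M\mid X_1,\ldots,X_{d-1})$ we have
$$SD(x)+SD(y)-2SS(x,y)=(d+1)Pr(M)-d(d+1)E[m^2].\tag{1}$$

Let $w=Pr(C\mid X_1,\ldots,X_{d-1})$, and let $C'$ be the event that $S[X_1,\ldots,X_{d-1},X_{d+1}]$ crosses $\ell$. On $C$, exactly one of the other $d$ facets of $S$ crosses $\ell$. The events $M$ and $C$ are symmetric in $X_1,\ldots,X_d$, and therefore
$$E[mw]=Pr(M\cap C')=\frac{Pr(M)}d,\qquad E[w^2]=Pr(C\cap C')=\frac{Pr(C)}d\le\frac{2^{1-d}}d .$$
By the Cauchy–Schwarz inequality, $E[m^2]\ge2^{d-1}Pr(M)^2/d$. Substituting in (1) and multiplying by $2^{d-1}$ gives the result. ■

**Lemma 6** $\;(d+1)\,p\le\kappa_d\left(\sqrt{\eta(x)}+\sqrt{\eta(y)}\right)$.

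**Proof.** Put $p_-=2^dPr(M,U<\frac12)$ and $p_+=2^dPr(M,U>\frac12)$. By Lemma 1, $p=(p_-+p_+)/2$.

Let $V=(2U)^d$. Again by Lemma 1, the measure $2^dPr(C,U<\frac12,V\in \mathrm{d}v)$ has a density bounded by one on $[0,1]$. Let $\varphi$ be the density of the part of it that comes from $M$, so that $0\le\varphi\le1$ and $\int\varphi=p_-$. The part that comes from $\{\tau<a\}$ has density at most $1-\varphi$. In the first formula of Lemma 2, the event $\{U>\frac12\}$ makes a nonpositive contribution. Hence
$$2^dSD(x)\le(d+1)\int_0^1(1-v^{1/d})(1-\varphi(v))\,\mathrm{d}v=1-(d+1)\int_0^1(1-v^{1/d})\varphi(v)\,\mathrm{d}v .$$
By concavity, $1-v^{1/d}\ge(1-v)/d$. Under the constraints on $\varphi$, the integral of $(1-v)\varphi(v)$ is smallest when $\varphi$ is the indicator of $[1-p_-,1]$. Thus
$$\eta(x)\ge\frac{d+1}{2d}\,p_-^2 .$$
The second formula of Lemma 2 gives $\eta(y)\ge\frac{d+1}{2d}p_+^2$ in the same way. The result follows by adding the square roots. ■

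**Theorem 7** *Let $F$ be absolutely continuous in $\mathbb{R}^d$, $d\geq 1$, and let $x,y$ have positive depth. Then*
$$SS^{esc}(x,y)\ge1-\kappa_d\left(\sqrt{\eta(x)}+\sqrt{\eta(y)}\right).$$

**Proof.** Let $q=\kappa_d\big(\sqrt{\eta(x)}+\sqrt{\eta(y)}\big)/(d+1)$. We may assume that $x\neq y$ and $(d+1)q<1$, since otherwise there is nothing to prove. By Lemma 6, $p\le q<\frac12$. Moreover $q\ge\bar\eta$, because $\kappa_d/(d+1)\ge\frac12$ and the deficits belong to $[0,1]$. Therefore
$$p(1-p)\le q(1-q)\le q(1-\bar\eta),$$
and Lemma 5 gives
$$2^dSS(x,y)\ge(1-\bar\eta)\big(1-(d+1)q\big).$$
Finally, $2^d\sqrt{SD(x)SD(y)}\le1-\bar\eta$ by the inequality between the geometric and arithmetic means. ■

**Remark 8** *Theorem 7 holds for an arbitrary $F$ if $x$ and $y$ have probability zero of belonging to $S[X_1,\ldots,X_d]$. In that case each point is almost surely either outside $S$ or in its interior. So we can add a small continuous noise and let it tend to zero, as is done for one point in Hayakawa, Lyons and Oberhauser (2023). This covers the mixtures of a normal and an empirical distribution used in López and Romo (2010), at points outside the convex hull of every $d$ observations. It does not cover the observations themselves.*

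### 4.2 Optimality of the constant

We first expand both sides of Theorem 7 near a center of symmetry. Let $d\ge2$ and
$$X=(T,Y)=(\Theta+W,\;Y).$$
Here $(\Theta,Y)$ is symmetric about the origin, $Y$ is absolutely continuous in $\mathbb{R}^{d-1}$, and $W$ is independent of $(\Theta,Y)$ with an even, bounded and continuous density $f$. Then $X$ is symmetric and absolutely continuous. The density of $T-\langle\beta,Y\rangle$ at zero is
$$g(\beta)=E\,f(\langle\beta,Y\rangle-\Theta).$$
Let $\beta^*$ be the solution of $T_i=\langle\beta^*,Y_i\rangle$ for $i=1,\ldots,d-1$, and put $\xi=g(\beta^*)$.

**Proposition 9** *For such a distribution, let $y=-x=(b,0)$. As $b\downarrow0$,*
$$\eta(x)=\eta(y)=2d(d+1)E[\xi^2]\,b^2+o(b^2),\qquad 1-SS^{esc}(x,y)=2d(d+1)E[\xi]\,b+o(b).$$

**Proof.** For a crossing facet, symmetry gives $2U-1=\operatorname{sign}(\tau)\,\mu(\tau,\beta)$, where
$$\mu(\tau,\beta)=\int_{-|\tau|}^{|\tau|}E\,f(u+\langle\beta,Y\rangle-\Theta)\,\mathrm{d}u$$
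and the expectation is taken with $\beta$ fixed. Since $SD(0)=2^{-d}$ (Wendel (1962)), Lemma 2 yields
$$\eta(x)=\eta(y)=(d+1)2^{d-1}E[\mu\, I(M)].\tag{2}$$

Let $\psi$ be either $1$ or $\mu$. Both are symmetric functions of $X_1,\ldots,X_d$, and $\sum\lambda_i=1$, so $E[\psi I(M)]=d\,E[\lambda_d\psi I(M)]$. The event $C$ and the weights depend only on the $Y_i$, and
$$\tau=\sum_{i=1}^d\lambda_i\left(T_i-\langle\beta^*,Y_i\rangle\right)=\lambda_d(W_d-A),\qquad A=\langle\beta^*,Y_d\rangle-\Theta_d .$$
Integrating first with respect to $W_d$,
$$E[\psi I(M)]=d\,E\left[I(C)\int_{-b}^b\psi\; f\!\left(A+\frac{\tau}{\lambda_d}\right)\mathrm{d}\tau\right].$$
As $\tau\to0$ with the other variables fixed, the slope $\beta$ tends to $\beta^*$, and so $\mu/(2|\tau|)\to\xi$. This quotient is bounded by $K=\sup f$. By dominated convergence,
$$Pr(M)=2db\,E[I(C)f(A)]+o(b),\qquad E[\mu I(M)]=2db^2E[I(C)\,\xi f(A)]+o(b^2).$$

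Changing the signs of any of $X_1,\ldots,X_{d-1}$ preserves the joint distribution and leaves $\beta^*$ and $A$ unchanged. Exactly one of the $2^{d-1}$ choices of signs produces $C$. Since $E[f(A)\mid X_1,\ldots,X_{d-1}]=\xi$, we obtain
$$p=2d\,E[\xi]\,b+o(b),\qquad 2^{d-1}E[\mu I(M)]=2d\,E[\xi^2]\,b^2+o(b^2).$$
Together with (2), this proves the first expansion.

The second one follows from (1) if $E[m^2]=o(b)$. Now $E[m^2]$ is the probability that both $S[X_1,\ldots,X_d]$ and $S[X_1,\ldots,X_{d-1},X_{d+1}]$ cross the segment. Condition on all the $(\Theta_i,Y_i)$, and suppose that both facets cross $\ell$. The conditional probability is at most $2dKb$, because some $\lambda_i$ is at least $1/d$. By integrating over $W_d$ and $W_{d+1}$, it is also at most $4K^2b^2/(\lambda_d\lambda')$, where $\lambda'>0$ is the weight of $X_{d+1}$ in the second facet. After division by $b$ it is bounded and tends to zero, so dominated convergence completes the proof. ■

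**Theorem 10** *For every $d\ge1$, Theorem 7 becomes false if $\kappa_d$ is replaced by a smaller constant, even for centrally symmetric distributions.*

**Proof.** For $d=1$, let $b\to0$ in Example 1. For $d\ge2$ and $E[\xi]>0$, Proposition 9 gives
$$\lim_{b\downarrow0}\frac{1-SS^{esc}(x,y)}{\sqrt{\eta(x)}+\sqrt{\eta(y)}}=\kappa_d\,\frac{E[\xi]}{\sqrt{E[\xi^2]}} .$$
So it is enough to find distributions for which $\xi$ is almost constant.

Let $\theta$ be uniform on $[0,1]$, $\sigma$ a fair random sign and $Z$ standard normal in $\mathbb{R}^{d-1}$, all independent. Let $f$ be supported on $[-\varepsilon,\varepsilon]$, and take
$$\Theta=\sigma\theta,\qquad Y=\sigma\left[\left(1,e^{L\theta},\ldots,e^{(d-2)L\theta}\right)+\zeta Z\right].$$
We let $\zeta\to0$, then $L\to\infty$, and then $\varepsilon\to0$. In the first two limits $\xi\le\sup f$, so its moments converge as well.

Order the $d-1$ observations that define $\beta^*$ so that $\theta_1<\cdots<\theta_{d-1}$, and put $v_i=\theta_i+\sigma_iW_i$. These values are almost surely different. If $d=2$, set $\theta_2=1$. As $\zeta\to0$,
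$$\xi\to\int_0^1f\left(Q(e^{L\theta})-\theta\right)\mathrm{d}\theta ,$$
where $Q$ is the polynomial of degree at most $d-2$ with $Q(e^{L\theta_i})=v_i$. By Lagrange's formula,
$$Q(e^{L\theta})=v_1+\sum_{i=2}^{d-1}(v_i-v_1)P_i,\qquad P_i=\prod_{j\ne i}\frac{e^{L\theta}-e^{L\theta_j}}{e^{L\theta_i}-e^{L\theta_j}} .$$
For $\theta$ different from all the $\theta_j$, as $L\to\infty$,
$$\frac1L\log|P_i|\to\alpha_i=\sum_{j\ne i}\left[\max(\theta,\theta_j)-\max(\theta_i,\theta_j)\right].$$

If $\theta<\theta_2$, all the terms of $\alpha_i$ are nonpositive and the one with $j=1$ is negative. Hence $Q(e^{L\theta})\to v_1$.

If $\theta>\theta_2$, then $\alpha_2\ge\theta-\theta_2>0$. For $i\ge3$,
$$\alpha_2-\alpha_i=\max(\theta,\theta_i)-\theta+\sum_{j\ne2,i}\left[\max(\theta_i,\theta_j)-\max(\theta_2,\theta_j)\right]\ge\theta_i-\theta_2>0 .$$
So the term with $P_2$ dominates and $|Q(e^{L\theta})|\to\infty$.

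Consequently, after the first two limits $\xi$ becomes $\int_0^{\theta_2}f(v_1-\theta)\,\mathrm{d}\theta$. This variable takes values in $[0,1]$, and it equals one when $\theta_1>2\varepsilon$ and $\theta_2-\theta_1>2\varepsilon$. Its first two moments therefore tend to one as $\varepsilon\to0$. ■

### 4.3 Asymptotic behavior in the dimension

Theorem 7 is informative only for deficits of order at most $d^{-2}$. The next result shows that, for the normal distribution, the whole transition from similarity one to similarity zero takes place on that scale. Define
$$\Psi(r)=\int_0^\infty u\,\exp\left(-\frac{u^2}2-\frac{2r}{\pi u}\right)\mathrm{d}u,\qquad r\ge0 .$$
This function is continuous and decreases strictly from one to zero.

**Theorem 11** *Fix $r>0$. Let $F$ be standard normal in $\mathbb{R}^d$, and let $x=-y$ with $\|y\|=r\sqrt{\pi/2}\;d^{-3/2}$. As $d\to\infty$,*
$$\kappa_d\left(\sqrt{\eta(x)}+\sqrt{\eta(y)}\right)\to r,\qquad SS^{esc}(x,y)\to\Psi(r).$$

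**Proof.** Put $n=d+1$ and $y=be_1$. Let $G$ be the $d\times n$ matrix with columns $X_i$, and let $T=(T_1,\ldots,T_n)$ be its first row. Let $v$ be a unit vector in its kernel, with a random sign, and let $\nu$ be the solution of $G\nu=e_1$ orthogonal to $v$. Then $\|\nu\|=1/R$, where $R$ is the distance from $T$ to the span of the other $d-1$ rows. That span has codimension two, so $R$ has density $ue^{-u^2/2}$.

The distribution of $G$ is invariant under right multiplication by orthogonal matrices. Hence $(v,T/\|T\|)$ is a uniformly distributed orthonormal pair independent of $\|T\|$, and $(v,R\nu)$ is such a pair independent of $R$. The event $0\in S$ has probability $2^{-d}$ and means that all the $v_i$ have the same sign. In the rest of the proof we condition on this event and take $v_i>0$.

*The deficits.* Let $\Sigma=\sum T_i$. Translating the normal density and using symmetry,
$$1-\eta(x)=1-\eta(y)=e^{-nb^2/2}E[\cosh(b\Sigma)].$$
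The variable $\Sigma$ is distributed as $\|T\|\,\omega\sqrt{n-(\sum v_i)^2}$, with independent factors, where $\omega$ is a coordinate of a uniform unit vector in $\mathbb{R}^d$. Since $E[v_1v_2]=2/(\pi n)$, we have $E[(\sum v_i)^2]=1+2d/\pi$, and so $E[\Sigma^2]=n(1-2/\pi)$. Moreover,
$$E[\Sigma^{2j}]\le n^j(2j-1)!!\prod_{i=0}^{j-1}\frac{n+2i}{d+2i}\le(2n)^j(2j-1)!! .$$
Expanding the hyperbolic cosine gives $\eta(y)=nb^2/\pi+O(n^2b^4)$. Therefore $d^2\eta(y)\to r^2/2$, which is the first statement.

*The similarity.* We may write $v=g/\|g\|$ and $R\nu=h^\perp/\|h^\perp\|$. Here the $g_i$ are half-normal, the $h_i$ are standard normal, all of them are independent of each other and of $R$, and $h^\perp$ is the component of $h$ orthogonal to $g$. The barycentric coordinates of $\pm y$ in $S$ are
$$\frac{v_i}{\sum v_j}\pm b\left(\nu_i-v_i\frac{\sum\nu_j}{\sum v_j}\right)=\frac{g_i}{\sum g_j}\pm\frac b{R\|h^\perp\|}\left(h_i-g_i\frac{\sum h_j}{\sum g_j}\right).$$
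Thus both points belong to $S$ if and only if
$$\frac1n\max_i\left|\frac{h_i}{g_i}-\frac{\sum h_j}{\sum g_j}\right|\le\frac{R\,\|h^\perp\|}{nb\sum g_j}.\tag{3}$$
By the law of large numbers, $\sum h_j/\sum g_j\to0$ and the right side of (3) tends to $R/r$, both in probability. The ratios $h_i/g_i$ are independent standard Cauchy variables, so
$$Pr\left(\max_i|h_i/g_i|\le nu\right)\to e^{-2/(\pi u)},\qquad u>0.$$
Hence the probability of (3) tends to $E[e^{-2r/(\pi R)}]=\Psi(r)$. A simplex that contains $\pm y$ also contains the origin, so this conditional probability equals $2^dSS(x,y)$. Since the deficits tend to zero, the second statement follows. ■

**Corollary 12** *For all $d\ge1$ and $0\le s<1$,*
$$\Delta_d(s)\ge\frac{(1-s)^2}{2d(d+1)} .$$
*For fixed $d$, the ratio of the two sides tends to one as $s\uparrow1$. For fixed $s\in(0,1)$,*
$$\frac{(1-s)^2}2\le\liminf_{d\to\infty}d^2\Delta_d(s)\le\limsup_{d\to\infty}d^2\Delta_d(s)\le\frac{\Psi^{-1}(s)^2}2 .$$

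**Proof.** The lower bounds follow from Theorem 7. For the limit as $s\uparrow1$, fix $c>1$ and take $b=c(1-s)/(2d(d+1)E[\xi])$ in Proposition 9. For $s$ close to one the scaled similarity is at most $s$, and the deficits are asymptotic to
$$c^2\,\frac{E[\xi^2]}{E[\xi]^2}\cdot\frac{(1-s)^2}{2d(d+1)} .$$
By the proof of Theorem 10, the first two factors can be taken arbitrarily close to one. The last upper bound follows from Theorem 11 applied to any $r>\Psi^{-1}(s)$. ■

## 5 APPLICATION TO THE DISSIMILARITY

The dissimilarity $\delta$ is finite only when the similarity is positive, and Example 2 shows that this may fail for quite deep points. By Corollary 12 it cannot fail if both deficits are smaller than $1/(2d(d+1))$. In the plane the exact threshold can be found.

**Theorem 13** *If $F$ is absolutely continuous in $\mathbb{R}^2$, then for all $x,y$,*
$$SS(x,y)\ge\frac{SD(x)+SD(y)}2-\frac3{16}.$$
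*In particular, $\delta(x,y)$ is finite whenever the average of the two depths exceeds $3/16$. This value cannot be lowered, and $\Delta_2(0)=1/4$.*

**Proof.** The case $x=y$ is trivial. Otherwise, use $p(1-p)\le\frac14$ in Lemma 5. Example 2 attains equality. ■

The last result shows that, relative to the maximal depth $2^{-d}$, an example with zero similarity can be carried to every higher dimension. The proof uses a lexicographic lifting, a standard device in the theory of triangulations (see De Loera, Rambau and Santos (2010)), combined with random signs.

**Theorem 14** *For $d\ge2$, $\Delta_{d+1}(0)\le\Delta_d(0)$. Consequently,*
$$\frac1{2d(d+1)}\le\Delta_d(0)\le\frac14 .$$

**Proof.** Let $F$ be absolutely continuous in $\mathbb{R}^d$, and let $x,y$ have positive depth and $SS(x,y)=0$. Draw $n$ observations, each with an independent fair sign $\sigma_i$ and an independent uniform label, and number them by increasing label. Almost surely, the sample is in general position together with each of $x$ and $y$, and no sample simplex contains both points. Define
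$$X_i'=(X_i,\sigma_iL^i),\qquad x'=(x,0),\qquad y'=(y,0).$$

Suppose that $x\in S[X_j:j\in J]$ with $|J|=d+1$. Its barycentric coordinates are positive. So, for $L$ large, the point of $S[X_j':j\in J]$ that projects onto $x$ has a nonzero last coordinate with sign $\sigma_{\max J}$. Fix $L$ such that this holds for every such $J$, and likewise for $y$. In particular, neither $x'$ nor $y'$ belongs to the convex hull of $d+1$ lifted points.

Now let $H$ be a set of $d+2$ indices. The convex representations of $x$ by the points $X_i$, $i\in H$, form either the empty set or a segment. In the second case its endpoints are supported on two different $(d+1)$-subsets $J_1$ and $J_2$, which are the only ones whose simplices contain $x$. Then $x'\in S[X_i':i\in H]$ if and only if $\sigma_{\max J_1}\ne\sigma_{\max J_2}$. This requires one of the two subsets to omit $\max H$. Therefore $x'$ belongs to the lifted simplex exactly when

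1. $x\in S[X_i:i\in H\setminus\{\max H\}]$, and
2. the two largest indices of $H$ have opposite signs.

The same criterion holds for $y'$, so no lifted simplex contains both points. The proportion of sets $H$ that satisfy the two conditions is a U-statistic of the labelled and signed sample, with bounded kernel and mean $SD(x)/2$. It converges almost surely to that value, and similarly for $y$.

Let $F'$ be uniform on small equal balls around the $X_i'$. If the radius is small enough, a simplex with two vertices in the same ball contains neither $x'$ nor $y'$. Any other simplex contains each of them exactly when the simplex of the centers does. Hence $SS(x',y';F')=0$. As $n\to\infty$ the probability of a repeated ball tends to zero, so the depths of $x'$ and $y'$ tend to $SD(x)/2$ and $SD(y)/2$. Their deficits in $\mathbb{R}^{d+1}$ therefore tend to $\eta(x)$ and $\eta(y)$.

This proves monotonicity. The two bounds follow from Corollary 12 and Theorem 13. ■

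## 6 CONCLUSION

Scaling the simplicial similarity does not make its range independent of the depths. For absolutely continuous distributions, the distance of the scaled similarity from one is at most $\sqrt{d(d+1)/2}$ times the sum of the square roots of the deficits, and this constant is optimal in every dimension. For each fixed level of similarity in $(0,1)$, the critical deficit has order $d^{-2}$, and the normal distribution already attains this order. In high dimension, two points may thus have almost maximal depth and share only a small fraction of their simplices.

For a similarity exactly equal to zero, we have found the threshold only in the plane. For $d\ge3$ the bounds of Theorem 14 do not match, and we do not know whether $\Delta_d(0)$ tends to zero.
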